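# Split, Select, and Count: Asymptotically Exact Limits for Set Intersection Cardinality Estimation with Limited Communication and High Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties hold sets of sizes $a$ and $b$ from a much larger universe. They wish to estimate the cardinality $\rho\sqrt{ab}$ of the intersection through an $\epsilon$-differentially private conversation of $k$ bits. We show that, as $\epsilon\to0$, the optimal mean squared error is asymptotic to
$$\max\left\{\frac{(1-\rho^2)^2\,ab}{2k\log 2},\ \frac{(1-\rho^2)\,ab}{(a+b)\epsilon^2}\right\}.$$
This holds at any overlap and any ratio of set sizes, provided that the budgets exceed a polylogarithmic threshold and the error is small compared with the intersection and both set differences. The lower bound is a local minimax bound for protocols with any number of rounds. The upper bound is attained by one protocol that knows neither the sizes nor the overlap, but may take exponential time. We also give a linear-time protocol whose worst-case error has optimal order when $\epsilon\le1$ and the estimate goes to the holder of the smaller set. The first term of the formula does not contain $\epsilon$, yet it is false without privacy. In particular, privacy removes the advantage of MinHash on nearly disjoint sets, and it can raise the communication needed for unbalanced sets exponentially.

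## 1 INTRODUCTION

Two parties can estimate how many elements their sets share by exchanging a small sample, but a sample exposes everyone in it. The Split, Count, and Share protocol of Purcell et al. [2023] avoids this by sending noisy counts of random halves of a set. For large sets of sizes $a$ and $b$, its mean squared error (MSE) with $r$ counts is of order $ab/r$. Its authors ask whether other lightweight protocols can be more accurate, and they name SimHash and MinHash as candidates.

For example, consider a clinic with thirty thousand patients and a platform with one billion users. One hundred sampled names determine the overlap with a standard error of at most five percent of the clinic's list. Random splitting needs over ten million counts to do as well. Is this a weakness of random splitting, or a cost that every private protocol must pay?

In this paper, we show that it is a cost of privacy, and we compute it. Let $t$ be the cardinality of the intersection, let $\rho=t/\sqrt{ab}$, and let $M$ be the size of the universe. Logarithms are natural. Define
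$$V=\max\left\{\frac{(1-\rho^2)^2\,ab}{2k\log 2},\ \frac{(1-\rho^2)\,ab}{(a+b)\epsilon^2}\right\}.\tag{1}$$

- **One protocol attains $V$ (Theorem 5).** As $\epsilon\to0$, a $k$-bit, $\epsilon$-differentially private protocol has MSE at most $(1+o(1))V$ on every pair of sets for which $k$, $\epsilon^2a$, $\epsilon^2b$ and $\epsilon^2|A\triangle B|$ are much larger than $\log^4M$.
- **No protocol does better (Theorem 8).** As $\epsilon\to0$, every interactive $k$-bit, $(\epsilon,\delta)$-differentially private protocol has MSE at least $(1-o(1))V$ on some pair with approximately the given sizes and overlap. We assume that the universe is much larger than the sets, that $\delta$ is small, and that $\sqrt V$ is small compared with the intersection and both differences.
- **The worst case (Corollary 9).** Under similar conditions the minimax MSE is asymptotic to (1) with $\rho=0$. For any $\epsilon\le1$ and $a\le b$, a streaming protocol comes within a constant factor of it.

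Privacy is information-theoretic throughout. We first describe and analyze the optimal protocol, then prove the lower bound, and finish with its consequences for sampling and MinHash.

## 2 RELATED WORK

### 2.1 COMMUNICATION WITHOUT PRIVACY

Pagh et al. [2014] study how close min-wise hashing is to optimal for summarizing intersections. Closest to our work is Hadar et al. [2019], on estimating the correlation of Gaussian or unbiased binary samples with $k$ bits. They obtain the exact worst-case risk $1/(2k\log2)$. For the local risk they prove an upper bound of $(1-\rho^2)^2/(2k\log2)$ and a lower bound of $(1-|\rho|)^2/(2k\log 2)$. Their lower bounds have no counterpart of order $ab/k$ for nearly disjoint or unbalanced sets, where sampling does much better.

We take from that paper, and from Hadar and Shayevitz [2019], the idea of pointing to an unusually biased sample and sending only part of its index.

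### 2.2 PRIVACY WITHOUT A BIT BUDGET

McGregor et al. [2010] and Haitner et al. [2022] show that private inner products of $n$-bit vectors have error $\Omega_\epsilon(\sqrt n)$. Chakraborty et al. [2025], Auddy et al. [2026] and Moayedi et al. [2026] obtain rates for related statistical problems under restricted patterns of interaction. Aumüller et al. [2020] and Pagh and Stausholm [2021] give private sketches for comparing sets.

Cryptographic protocols can be more accurate [Liang et al., 2025], and sufficiently accurate ones imply oblivious transfer [Haitner et al., 2025].

### 2.3 BOTH CONSTRAINTS

For locally private mean estimation, the stricter of the two constraints determines the error [Chen et al., 2020]. In our problem the two together can be much stronger than either alone. Privacy is known to raise other costs, such as communication in private information retrieval [Chor et al., 1998] and memory in streaming [Epasto et al., 2026].

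Our selection step is an exponential mechanism [McSherry and Talwar, 2007] over public candidates, in the spirit of Feldman and Talwar [2021] and Shah et al. [2022]. Our lower bound conditions on a prefix of one input and a suffix of the other, as in Braverman and Rao [2011]. Lemma 6 is an $L^2$ counterpart of the tensorization arguments of Liu et al. [2017] and Hadar et al. [2019].

## 3 SPLIT, SELECT, AND COUNT

Alice holds $A\subseteq[M]$ and Bob holds $B\subseteq[M]$. They have public and private coins, and Alice outputs the estimate. The transcript, including the public coins, must be differentially private with respect to adding an element to, or removing one from, either set (see Appendix A). Write
$$t=|A\cap B|,\quad u=|A\setminus B|,\quad v=|B\setminus A|,$$
$$a=t+u,\quad b=t+v,\quad n=a+b,\quad d=u+v,$$
$$\Delta=ab-t^2=tu+tv+uv,\qquad G=n(1-\rho^2).$$
In this notation,
$$V=\max\left\{\frac{\Delta^2}{2abk\log2},\frac{\Delta}{n\epsilon^2}\right\}=\frac{\Delta/n}{\min\{2k\log2/G,\ \epsilon^2\}}.\tag{2}$$

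Throughout this section $M\to\infty$ and $\epsilon\to0$, and $L\le\min\{k,\epsilon^2M\}$ is a threshold with $L/\log^4M\to\infty$. We call $(A,B)$ *regular* if $\epsilon^2\min\{a,b,d\}\ge L$. All statements are for sufficiently large $M$.

### 3.1 DESCRIPTION

Set
$$\gamma=\max\{\epsilon,(\log^4M/L)^{1/9}\},\quad \eta=\gamma\epsilon,\quad \Lambda=15\log M,\quad r=\lceil8\Lambda/\gamma^2\rceil.$$
Then $\gamma\to0$ and $\eta\ge\epsilon^2\ge1/M$.

A *split* is a function $g:[M]\to\{\pm1\}$, and $g(S)=\sum_{x\in S}g(x)$. To *release an integer at scale $s$* is to add Laplace noise of scale $s$, round, clip to $[-M,M]$, and send the result. The functions $\Phi$ and $\phi$, and the term *balanced*, are defined in Section 3.3.

**(Negotiate)**

1. For each of $r$ public uniform splits $g$, Alice releases $g(A)$ and Bob releases $g(B)$, both at scale $r/\eta$.
2. Let $\hat a$, $\hat b$ and $\hat d$ be the mean squares of Alice's values, Bob's values and their differences, each raised to $1$ if it is smaller. Put $\hat n=\hat a+\hat b$.
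3. Let $\hat G=\hat d\,\Phi(p)$, where $p$ is the point in the domain of $\Phi$ nearest to $((\hat a-\hat b)/\hat n,\hat d/\hat n)$. Set
$$\beta=(1-\sqrt\gamma)\min\left\{\epsilon,\sqrt{2k\log2/\hat G}\right\},\qquad\theta=\operatorname{artanh}\beta+\eta .$$

**Split**

1. Bob releases $b$ at scale $1/\eta$. Call the result $\tilde b$, and set
$$N=\lceil\exp(\tilde b\phi(\beta)+2\Lambda)\rceil,\qquad \ell=\lfloor k((1-3\gamma)\hat b/\hat n+\gamma)\rfloor.$$
2. The public coins supply independent uniform splits $g_1,\dots,g_N$, conditioned on the list being balanced. They also give each split an independent uniform $\ell$-bit label.

**Select**

1. Bob gives index $i$ the weight $\psi_B(g_i)$, where
$$\psi_B(g)=\operatorname{sech}\big(\theta(g(B)-\beta|B|)\big).$$
He gives an extra symbol $\bot$ the weight $M^8$.
2. He draws $I$ with probability proportional to weight and sends its label. If $I=\bot$, he sends zeros.

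**Count**

1. Alice computes the largest $g_i(A)$ among splits with that label, or $0$ if there are none.
2. She releases this number at scale $1/\eta$. Call the result $U_B$.

**(Estimate)**

1. The parties repeat Split, Select and Count with fresh coins and their roles exchanged, obtaining $U_A$.
2. The output $T$ is $(\hat bU_B+\hat aU_A)/(\hat n\beta)$, clipped to $[0,M]$.

### 3.2 MOTIVATION

Bob points to a split that divides his set unevenly, with $g(B)\approx\beta b$. Alice's count then has mean about $\beta t$ and variance about $\Delta/b$. Roughly one split in $\exp(b\beta^2/2)$ is this uneven. The chosen split is also unusually uneven on $A$, so Alice can recognize it from a label of about $(1-\rho^2)b\beta^2/2$ nats.

The two passes together therefore cost $G\beta^2/2$ nats and give variance $\Delta/(n\beta^2)$. Taking $\beta$ as large as both budgets allow leads to (2).

### 3.3 ADDITIONAL NOTATION

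Let
$$\phi(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},$$
so that $\phi'=\operatorname{artanh}$ and $\phi(x)\le x^2$. On the triangle $|z|\le y\le1$ define
$$\Phi(z,y)=\frac{2-y-z^2/y}{1-z^2},$$
extended to the corners by continuity.

**Lemma 1.** *The function $\Phi$ is Lipschitz, takes values in $[1,2]$, and satisfies $G=d\,\Phi((a-b)/n,d/n)$. Furthermore,*
$$\min\{a,b,d\}\le6\Delta/n\qquad\text{and}\qquad\min\{t,u\}\le3\Delta/n.$$

*Proof.* The identity follows from $t=(n-d)/2$. For all real $t,u,v\ge0$ with $a,b>0$ we have $(2t/n)^2\le\rho^2\le2t/n$. This gives $d\le G\le2d$, and hence the range of $\Phi$. Inside the triangle,
$$|\partial_z\Phi|=\frac{2|z|(1-y)^2}{y(1-z^2)^2}\le2,\qquad|\partial_y\Phi|=\frac{1-z^2/y^2}{1-z^2}\le1.$$
The first inequality follows from $\Delta/n=abG/n^2\ge\min\{a,b\}d/(2n)$ and $n\le2\min\{a,b\}+d$. The second follows from $\Delta/b\ge u$ and $\Delta/a\ge tu/(t+u)\ge\min\{t,u\}/2$. □

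Let $Z_B=\mathbf E[\psi_B(g)]$ for a uniform split $g$. A list of splits is *balanced* if, for every $B\subseteq[M]$,
$$\Big|\sum_{i=1}^N\psi_B(g_i)-NZ_B\Big|\le M^{-3}(M^8+NZ_B).$$
Given the public parameters, this property does not depend on the inputs.

**Lemma 2.** *An independent uniform list is balanced with probability at least $1-2^{-M}$.*

*Proof.* The weights lie in $[0,1]$. By Theorem 11(a), the condition fails for a given $B$ with probability at most $2e^{-M^2/3}$. Take a union bound over the $2^M$ sets. □

### 3.4 COMPLEXITY

The two labels use at most $(1-\gamma)k$ bits. All other messages use $O(r\log M)$ bits, which is $o(\gamma k)$ because $k\ge\gamma^{-9}\log^4M$. So the protocol sends at most $k$ bits on every input, in a constant number of rounds.

The list of splits can be exponentially long. Appendix C gives a fast alternative that gives up the sharp constant and the dependence on $\rho$.

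### 3.5 SECURITY

The usual analysis of the exponential mechanism loses a factor of two in its normalizing constant. Balance prevents this loss.

**Theorem 3.** *The protocol is $\epsilon$-differentially private on all inputs.*

*Proof.* Let $B'=B\cup\{x\}$ with $x\notin B$. Since $\log\operatorname{sech}$ is $1$-Lipschitz, $|\log(\psi_{B'}/\psi_B)|\le\theta(1+\beta)$. Also,
$$\frac{\operatorname{sech}(y+\theta)+\operatorname{sech}(y-\theta)}{2\operatorname{sech}y}=\frac{\cosh\theta\,\cosh^2y}{\cosh^2y+\sinh^2\theta}\in\left[\frac1{\cosh\theta},\cosh\theta\right].$$
Averaging over $g(x)$ gives $|\log(Z_{B'}/Z_B)|\le\theta\beta+\theta^2/2$. On a balanced list, the logarithm of Bob's total weight changes by at most this amount plus $O(M^{-3})$. So the Select step has privacy parameter
$$\theta(1+2\beta)+\theta^2/2+O(M^{-3})=\beta+O(\eta).$$

Bob's other messages are his negotiation counts, his size, and his count in the reversed pass. The last is a maximum of functions of sensitivity one, so it has sensitivity one. Each of the three costs $\eta$. By composition, the total is at most $(1-\sqrt\gamma)\epsilon+O(\gamma\epsilon)\le\epsilon$. The argument for Alice is the same. □

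### 3.6 UTILITY

We first analyze one pass. Write $\|\cdot\|$ for the $L^2$ norm of a random variable.

**Lemma 4.** *Fix nonempty $A,B$ and $0<\beta\le\epsilon$. Let $K=b(1-\rho^2)\beta^2/(2-2\beta^2)$, and suppose that*
$$\ell\log2\ge K+6\sqrt{K\Lambda}+6\Lambda/\gamma.\tag{3}$$
*Then, on a suitable probability space, $U_B=\beta t+U^*+U'$, where*
$$\mathbf E[U^*]=0,\qquad\|U^*\|^2\le\Delta/b+1,\qquad\|U'\|=O(\Lambda/\eta).$$

*Proof.* Call an event *rare* if its probability is $O(M^{-3})$. Let $P^*$ be the law on splits with density $\psi_B/Z_B$ relative to the uniform law.

*Step 1: the law $P^*$.* Let $p_\beta$ be the law of a sum of $b$ independent signs of mean $\beta$, and let $\lambda=\operatorname{artanh}\beta$. Then
$$p_0(s)=p_\beta(s)\exp\big(-b\phi(\beta)-\lambda(s-\beta b)\big).$$
A mode of $p_\beta$ lies within $2$ of $\beta b$ and has mass at least $1/(M+1)$. Since $e^{-|y|}\le\operatorname{sech}y\le2e^{-|y|}$ and $\theta-\lambda=\eta$, we obtain
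$$Z_B=\Omega(e^{-b\phi(\beta)}/M),\qquad P^*\{|g(B)-\beta b|>\Lambda/\eta\}=O(Me^{-\Lambda}).\tag{4}$$

*Step 2: an ideal experiment.* Outside a rare event, $|\tilde b-b|\le\Lambda/\eta$. Fix such a $\tilde b$. As $\phi(\beta)\le\eta$, we have
$$e^{b\phi(\beta)+\Lambda}\le N\le2e^{b\phi(\beta)+3\Lambda}.$$
Thus $NZ_B=\Omega(M^{14})$, and $I=\bot$ is rare.

In the ideal experiment, $I$ is uniform, $g_I$ has law $P^*$, and the other splits are independent and uniform. Relative to a uniform list, the outcome $I=i$ has density $\psi_B(g_i)/(NZ_B)$. By Lemma 2 and balance, the real density on balanced lists is $1+O(M^{-3})$ times this. So the two experiments can be coupled to agree outside a rare event. We continue in the ideal one.

*Step 3: Alice's count.* Let $U^*=g_I(A)-(t/b)g_I(B)$. Given $g_I(B)$, the signs on $B$ are uniformly arranged, and those outside $B$ are independent and uniform. So $U^*$ has mean zero. By the hypergeometric variance formula, its variance is at most $u+tv/b+1=\Delta/b+1$.

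Apply Theorem 11(b) to $A\setminus B$ and to the smaller of $A\cap B$ and $B\setminus A$. It shows that $U^*$ is sub-Gaussian with variance proxy $u+\min\{t,v\}\le2\Delta/b$. Together with (4), this shows that outside a rare event
$$g_I(A)\ge\beta t-D,\qquad\text{where }D=\Lambda/\eta+2\sqrt{\Lambda\Delta/b}.$$

*Step 4: rival splits.* By Theorem 11(b) and the convexity of $x\mapsto\phi(\max\{x,0\})$, a uniform split has $g(A)\ge\beta t-D$ with probability at most $\exp(-a\phi(\beta t/a)+2D\beta t/a)$. The probability that some other split does so and shares the label of $I$ is therefore at most
$$2^{1-\ell}\exp\big(b\phi(\beta)-a\phi(\beta t/a)+3\Lambda+2D\beta t/a\big).\tag{5}$$
Since $t/a\ge\rho^2$, we have
$$b-a(t/a)^{2j}\le b(1-\rho^{4j-2})\le(2j-1)b(1-\rho^2).$$
The series for $\phi$ now gives $b\phi(\beta)-a\phi(\beta t/a)\le K$. Moreover, $(t/a)^2\Delta/b=\rho^2b(1-\rho^2)$, so $2D\beta t/a\le2\Lambda/\gamma+6\sqrt{K\Lambda}$. By (3), the quantity (5) is at most $2e^{-\Lambda}$.

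Outside a rare event, then, Alice's maximum is $g_I(A)$ and her noise is at most $\Lambda/\eta$. In that case $U'=U_B-\beta t-U^*$ satisfies $|U'|\le2\Lambda/\eta$. Since $|U'|\le4M$ always, the result follows. □

**Theorem 5.** *Under the assumptions of this section, $\mathbf E[(T-t)^2]\le(1+o(1))V$, uniformly over regular pairs $(A,B)$.*

*Proof.* Apply Theorem 11(c) to $1_A$, $1_B$ and $1_A-1_B$. Outside a rare event, the noiseless mean squares in the negotiation are within factors $1\pm\gamma$ of $a$, $b$ and $d$. Outside another, every noise term is at most $r\Lambda/\eta=o(\gamma\sqrt L/\epsilon)$. By regularity, $\hat a/a$, $\hat b/b$ and $\hat d/d$ are then $1+O(\gamma)$. By Lemma 1, so is $\hat G/G$. Condition on such a negotiation.

In Bob's pass,
$$K=\frac bn\cdot\frac{G\beta^2}{2-2\beta^2}\le(1-3\gamma)\frac{\hat b}{\hat n}\,k\log2 .$$
The other terms on the right of (3) are $o(\gamma k)$, so (3) holds. The same is true in Alice's pass. The passes are independent, so Lemma 4 gives
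$$\beta\|T-t\|\le\sqrt{\frac{\hat b^2}{\hat n^2}\frac\Delta b+\frac{\hat a^2}{\hat n^2}\frac\Delta a}+O(\Lambda/\eta).\tag{6}$$
The square root is $(1+O(\gamma))\sqrt{\Delta/n}$. Lemma 1 gives $\Delta/n\ge L/(6\epsilon^2)$, so the last term is negligible. By (2), the conditional MSE is at most $(1+o(1))V$. A failed negotiation adds $O(M^{-3})\cdot M^2=o(V)$. □

## 4 OPTIMALITY

We now fix any $k$-bit, $(\epsilon,\delta)$-differentially private protocol, with transcript $\Pi$, and run it on random sets.

### 4.1 REDUCTION TO ONE ELEMENT

In this section $t,u,v$ and $w=M-t-u-v$ are positive real numbers, from which $a,b,n,\Delta$ and $V$ are computed as before. Write $(n_{11},n_{10},n_{01},n_{00})=(t,u,v,w)$. Let $X$ and $Y$ be the indicator vectors of $A$ and $B$. The pairs $(X_j,Y_j)$ are independent and equal $(x,y)$ with probability $n_{xy}/M$.

Consider the family $(t+z,u-z,v-z,w+z)$, which changes the overlap but not the expected sizes. Its score at $z=0$ is
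$$S=\sum_jS_j,\qquad S_j=\frac{(-1)^{X_j+Y_j}}{n_{X_jY_j}}.$$
We have $\|S\|^2=J_0$, where $J_0=1/t+1/u+1/v+1/w$. The Fisher information available to Alice is $J=\|\mathbf E[S\mid\Pi,X]\|^2$.

Let $W_j=(\Pi,X_{<j},Y_{>j})$, and let $Q^j_{xy}$ be its law given $(X_j,Y_j)=(x,y)$. The numbers $h_{xy}=1/(J_0n_{xy})$ sum to one. Define the weighted harmonic mean
$$H_j(\omega)=\Big(\sum_{x,y}\frac{h_{xy}}{Q^j_{xy}(\omega)}\Big)^{-1},$$
which we take to be zero if some $Q^j_{xy}(\omega)$ vanishes.

**Lemma 6.** *Each $Q^j_{xy}(\omega)$ factors as $P_x(\omega)P'_y(\omega)$, and*
$$J\le\frac{J_0}M\sum_{j=1}^M\Big(1-\sum_\omega H_j(\omega)\Big).$$

*Proof.* Write $\mathbf P\{\Pi=\pi\mid X,Y\}=f_\pi(X)f'_\pi(Y)$, as in Appendix A. The joint law of $(\Pi,X,Y)$ is
$$\frac{n_{x_jy_j}}M\Big[f_\pi(x)\prod_{i>j}\frac{n_{x_iy_i}}M\Big]\Big[f'_\pi(y)\prod_{i<j}\frac{n_{x_iy_i}}M\Big].$$
Once $W_j$ is fixed, the first bracket depends only on $x_{\ge j}$ and the second only on $y_{\le j}$. Summing out $x_{>j}$ and $y_{<j}$ gives the factorization.

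The same formula shows that, given $(\Pi,X,Y_{>j})$, the probability that $Y_j=y$ is proportional to $n_{X_jy}Q^j_{X_jy}(W_j)$. The symmetric statement holds for $X_j$. Define
$$R_j=S_j\,\frac{H_j(W_j)}{Q^j_{X_jY_j}(W_j)}.$$
In each of the following conditional expectations, the two terms cancel or both vanish:
$$\mathbf E[R_j\mid\Pi,X,Y_{>j}]=0,\qquad\mathbf E[R_j\mid\Pi,X_{<j},Y]=0.$$
For $i>j$, both $S_i$ and $R_i$ are functions of $(\Pi,X,Y_{>j})$. For $i<j$, they are functions of $(\Pi,X_{<j},Y)$. So $R_j$ is orthogonal to $S_i$ and $R_i$ whenever $i\ne j$. Direct summation gives
$$\mathbf E[R_j^2]=\mathbf E[R_jS_j]=\frac{J_0}M\sum_\omega H_j(\omega).$$
Finally, $\mathbf E[R_j\mid\Pi,X]=0$ for every $j$, so
$$J\le\Big\|S-\sum_jR_j\Big\|^2=J_0-\sum_j\mathbf E[R_j^2].\qquad\square$$

### 4.2 INFORMATION PER BIT

Privacy enters the next lemma twice. It limits how much can be revealed about one element. It also keeps likelihood ratios bounded, which makes Fisher information comparable to Shannon information. Sampling escapes that comparison by revealing a few elements completely.

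**Lemma 7.** *Let $\kappa=1+n/w$ and $\delta'=\delta(1+\epsilon^{-2})$. For all $\epsilon>0$,*
$$J\le e^{16\epsilon}\left(\kappa^2/V+8\delta'J_0\right).$$

*Proof.* Put $\epsilon'=\epsilon+\log(1+\epsilon^2)$, so that $\epsilon'\le2\epsilon$ and $\epsilon'\le\epsilon e^\epsilon$. Fix $j$ and drop it from the notation.

*Step 1: bad outcomes.* The other coordinates are independent of the $j$th. Hence $Q_{1y}$ and $Q_{0y}$ satisfy the $(\epsilon,\delta)$ inequalities, as do $Q_{x1}$ and $Q_{x0}$. For $F=\{P_1>e^{\epsilon'}P_0\}$ we have
$$Q_{0y}(F)\le e^{-\epsilon'}Q_{1y}(F),\qquad Q_{1y}(F)\le e^{\epsilon}Q_{0y}(F)+\delta.$$
So every $Q_{xy}(F)$ is at most $\delta'$. Call $\omega$ *bad* if it lies in $F$ or in one of the three sets obtained by exchanging $0$ with $1$ or $P$ with $P'$. Each $Q_{xy}$ gives the bad outcomes mass at most $4\delta'$.

Discard outcomes at which all four $Q_{xy}$ vanish, and call the remaining outcomes *good*. At a good outcome,
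$$Q_{xy}=Q_{00}(1+\xi x)(1+\zeta y),\qquad1+\xi,\ 1+\zeta\in[e^{-\epsilon'},e^{\epsilon'}].$$
Let $\chi_A=\sum_{\rm good}Q_{00}\xi^2$ and $\chi_B=\sum_{\rm good}Q_{00}\zeta^2$.

*Step 2: the harmonic mean.* Let $\operatorname{Var}_h$ denote variance over $(x,y)$ with weights $h_{xy}$. Put
$$\alpha_A=\operatorname{Var}_h(x),\qquad\alpha_B=\operatorname{Var}_h(y),\qquad\Gamma=\alpha_A\chi_A+\alpha_B\chi_B.$$
The quantity $1-\sum_\omega H$ is the sum over $\omega$ of $\sum_{x,y}h_{xy}Q_{xy}-H$. Bad outcomes contribute at most $4\delta'$. At a good outcome,
$$\sum_{x,y}h_{xy}Q_{xy}-H=\min_c\sum_{x,y}h_{xy}\frac{(Q_{xy}-c)^2}{Q_{xy}}\le e^{2\epsilon'}Q_{00}\operatorname{Var}_h(\xi x+\zeta y+\xi\zeta xy).$$
There we also have $Q_{00}\xi\zeta=Q_{11}-Q_{10}-Q_{01}+Q_{00}$. The right side sums to zero over all outcomes, so $|\sum_{\rm good}Q_{00}\xi\zeta|\le8\delta'$. As $|\operatorname{Cov}_h(x,y)|\le1/4$,
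$$\sum_{\rm good}Q_{00}\operatorname{Var}_h(\xi x+\zeta y)\le\Gamma+4\delta'.$$
Next, $|xy-x'y'|\le|x-x'|+|y-y'|$ implies $\operatorname{Var}_h(xy)\le2(\alpha_A+\alpha_B)$. Therefore
$$\sum_{\rm good}Q_{00}\operatorname{Var}_h(\xi\zeta xy)\le2(e^{\epsilon'}-1)^2\Gamma.$$
Minkowski's inequality and $(1+\sqrt2(e^{\epsilon'}-1))^2\le e^{3\epsilon'}$ now give $1-\sum_\omega H\le e^{5\epsilon'}(\Gamma+8\delta')$. We compute
$$J_0\alpha_A=\frac{(1/t+1/u)(1/v+1/w)}{J_0}=\frac{a(v+w)}{w\Delta+tuv}\le\frac{\kappa a}\Delta,$$
and similarly $J_0\alpha_B\le\kappa b/\Delta$. With bars denoting averages over $j$, Lemma 6 yields
$$J\le e^{5\epsilon'}\Big(\frac\kappa\Delta(a\bar\chi_A+b\bar\chi_B)+8\delta'J_0\Big).\tag{7}$$

*Step 3: the privacy budget.* Both $\chi_A$ and $\chi_B$ are at most $(e^{\epsilon'}-1)^2\le\epsilon^2e^{6\epsilon}$. So
$$a\bar\chi_A+b\bar\chi_B\le e^{6\epsilon}n\epsilon^2.\tag{8}$$

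*Step 4: the bit budget.* Let $q_y=\mathbf P\{X_j=1\mid Y_j=y\}$. The mutual information $I(X_j;W_j\mid Y_j=y)$ is a sum over $\omega$ of nonnegative Jensen gaps of $s\mapsto s\log s$. At a good outcome the gap is at least
$$q_y(1-q_y)\frac{(Q_{1y}-Q_{0y})^2}{2\max\{Q_{0y},Q_{1y}\}}\ge\tfrac12e^{-2\epsilon'}q_y(1-q_y)Q_{00}\xi^2 .$$
Furthermore,
$$\mathbf E[q_{Y_j}(1-q_{Y_j})]=\frac1M\Big(\frac{tv}b+\frac{uw}{u+w}\Big)\ge\frac{\Delta}{\kappa bM}.$$
Independence of the coordinates gives $I(X_j;W_j\mid Y_j)\le I(X_j;\Pi\mid X_{<j},Y)$. Summing over $j$ with the chain rule, and arguing symmetrically for Bob, we obtain
$$I(X;\Pi\mid Y)\ge\frac{e^{-2\epsilon'}\Delta\bar\chi_A}{2\kappa b},\qquad I(Y;\Pi\mid X)\ge\frac{e^{-2\epsilon'}\Delta\bar\chi_B}{2\kappa a}.$$
The left sides sum to at most $k\log2$ (see Appendix A). So
$$a\bar\chi_A+b\bar\chi_B\le e^{2\epsilon'}\kappa\cdot\frac{2abk\log2}\Delta.\tag{9}$$
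Insert the smaller of (8) and (9) into (7), and use (2). □

### 4.3 THE LOWER BOUND

Let $\mathcal N_\tau$ consist of the pairs of sets for which $|A\cap B|$, $|A\setminus B|$ and $|B\setminus A|$ are within factors $1\pm\tau$ of $t$, $u$ and $v$. The protocol may depend on $t$, $u$ and $v$.

**Theorem 8.** *Fix $\tau\in(0,1/2)$ and let $m=\min\{t,u,v\}$. Consider a sequence of parameters with*
$$\epsilon\le1,\quad n=o(M),\quad\delta=O(\epsilon^2/m),\quad V=o(m^2),\quad\min\{t,u\}=o(V).$$
*The last condition is automatic if $\epsilon\to0$. Then every $k$-bit, $(\epsilon,\delta)$-differentially private protocol has MSE at least $(1-o(1))e^{-16\epsilon}V$ on some pair in $\mathcal N_\tau$.*

*Proof.* Let $\mu=\min\{t,u\}$. Lemma 1 gives $m\le\mu\le3\epsilon^2V$. This proves the claim about $\epsilon\to0$, and together with $V=o(m^2)$ it shows that $m\to\infty$ and $V\to\infty$.

Choose $s$ with $\sqrt V=o(s)$ and $s=o(m)$. Shifting the parameters by any $|z|\le s$ changes $V$ by a factor $1+o(1)$, and leaves $\kappa=1+o(1)$ and $\delta'J_0=O(m^{-2})$. By Lemma 7, Alice's Fisher information is at most $(1+o(1))e^{16\epsilon}/V$ throughout this interval. Under the prior of Theorem 11(d), every function $\hat z$ of $(\Pi,A)$ therefore satisfies
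$$\|\hat z-z\|^2\ge(1-o(1))e^{-16\epsilon}V.\tag{10}$$

Let $T$ be Alice's output and let $R$ be its largest MSE on $\mathcal N_\tau$. Define
$$(z_1,z_2)=\begin{cases}(T-t,\ |A\cap B|-t)&\text{if }t\le u,\\(u-|A|+T,\ u-|A\setminus B|)&\text{otherwise.}\end{cases}$$
In both cases Alice knows $z_1$, and $z_1-z_2=T-|A\cap B|$. Given $z$, the variable $z_2$ has mean $z$ and variance at most $2\mu$.

Let $\hat z$ be $z_1$ clipped to $[-\tau\mu,\tau\mu]$. On $\mathcal N_\tau$ this interval contains $z_2$, so clipping cannot increase the distance to $z_2$. Outside $\mathcal N_\tau$ we use $|\hat z-z|\le\mu=o(m^2)$. By Theorem 11(a), that event has probability $e^{-\Omega(m)}$. Hence
$$\|\hat z-z\|\le\sqrt R+\sqrt{2\mu}+o(1).$$
Since $\mu=o(V)$, comparison with (10) proves the theorem. □

On $\mathcal N_\tau$, the value of (1) varies by a factor $1+O(\tau)$. So when the hypotheses of Theorems 5 and 8 both hold, letting $\tau$ decrease slowly to zero shows that the local minimax MSE is $(1+o(1))V$.

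**Corollary 9.** *Let $R$ be the minimax MSE of $k$-bit, $(\epsilon,\delta)$-differentially private protocols over nonempty sets with $|A|\le a$ and $|B|\le b$. Let*
$$V_0=\frac{ab}{\min\{2k\log2,\ (a+b)\epsilon^2\}}.$$
*Suppose that $\epsilon\le1$, $\delta\le\epsilon^2/(a+b)$, $a+b=o(M)$ and $V_0=o(\min\{a,b\}^2)$.*

1. *We have $R\ge(1-o(1))e^{-16\epsilon}V_0$. This remains true under the promise $|A\cap B|\le t_0$ whenever $t_0/\sqrt{V_0}\to\infty$.*
2. *If $\epsilon\to0$ and $\min\{k,\epsilon^2a,\epsilon^2b\}/\log^4M\to\infty$, then $R=(1+o(1))V_0$.*
3. *If $a\le b$, a one-message streaming protocol has MSE at most $120V_0$.*

*Proof.* Since $V_0\ge\min\{a,b\}/2$, the hypotheses imply $V_0\to\infty$. For the first claim, choose $t$ with $\sqrt{V_0}=o(t)$ and $t=o(\min\{V_0,a,b,t_0\})$. Apply Theorem 8 with $u=(1-2\tau)a$ and $v=(1-2\tau)b$. Every pair in $\mathcal N_\tau$ is eventually admissible, and $V\ge(1-O(\tau))V_0$. Now let $\tau\to0$.

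For the second, take $L=\min\{k,\epsilon^2a,\epsilon^2b\}$ and run the protocol of Section 3 with the bounds $a$, $b$ and $a+b$ in place of $\hat a$, $\hat b$ and $\hat G$. Condition (3) then holds for every admissible pair. Since $\Delta/|B|\le a$ and $\Delta/|A|\le b$, the right side of (6) is at most $(1+o(1))\sqrt{ab/(a+b)}$.

The third claim follows from Theorem 12. □

## 5 DISCUSSION

Fix $\epsilon\le1$ and take $\delta$ and $M$ as in Corollary 9. A root mean squared error $E\ge1$ with $E=o(\min\{a,b\})$ then requires $\Omega(ab/E^2)$ bits. To see this, regard a shorter protocol as one with $c\,ab/E^2$ bits for a small constant $c$, and apply the corollary. Two examples show how far this is from the cost without privacy.

**Unbalanced sets.** Let $a=\lfloor\sqrt b\rfloor$, $M=b^2$ and $E=a/\log b$. Without privacy, Alice can ask Bob about $\lceil\log^2b\rceil$ random elements of her set, which takes $O(\log^3b)$ bits. With privacy, $\Omega(\sqrt b\log^2b)$ bits are necessary, however many rounds are used.

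**Nearly disjoint sets.** Let $a=b$, $M=b^2$ and $E=b^{2/3}$, and promise that $|A\cap B|\le E\log b$. Coordinated sampling at rate $(\log b)/E$ achieves error $E$ with $O(b^{1/3}\log^2b)$ bits in expectation. With privacy, $\Omega(b^{2/3})$ bits are necessary. So no private version of MinHash keeps its advantage at low similarity.

Corollary 9(1) also applies when the exact sizes are public, as they are in Purcell et al. [2023], and privacy refers to replacing an element. Reserve $a+b$ elements of the universe as dummies. Each party pads a small set with its own dummies and truncates a large one. Adding an element then causes at most one replacement.

Thus the $ab/r$ behaviour of Split, Count, and Share is the correct worst-case rate for large sets, up to the length of a counter. Its authors' example has $a=b=10^9$, $\rho=1/2$, $\epsilon=0.05$ and $512$ counters of $64$ bits. The standard error there is about $0.05a$. With the same number of bits and $\delta=0$, Theorem 12 guarantees $0.022a$. Formula (1) evaluates to a standard error of $0.0035a$, although our asymptotic bounds do not certify that figure at these values.

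Finally, the two terms of (1) meet at $k=G\epsilon^2/(2\log2)$. Since $d\le G\le2d$, the number of useful bits is governed by the size of the symmetric difference.

## 6 FUTURE WORK

Our constant is exact only as $\epsilon\to0$. For large $\epsilon$ the advantages of sampling must eventually return, and it would be useful to describe the transition. We also do not know whether $V$ can be attained in polynomial time. Lastly, computationally private protocols can combine sampling with secure computation. It is natural to ask whether every efficient protocol that beats the $ab/k$ rate in this way implies oblivious transfer.

## A DIFFERENTIAL PRIVACY

A *$k$-bit protocol* exchanges at most $k$ bits, in any number of rounds. Its transcript $\Pi$ consists of the public coins and the messages. We take the public coins to have finitely many values so that we can write sums.

**Definition 10.** A protocol is *$(\epsilon,\delta)$-differentially private* if
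$$\mathbf P\{\Pi(A,B)\in F\}\le e^\epsilon\,\mathbf P\{\Pi(A',B')\in F\}+\delta$$
for every event $F$, whenever $|A\triangle A'|+|B\triangle B'|=1$. We omit $\delta$ when it is zero.

We use the following standard facts.

- Laplace noise of scale $1/\eta$ makes a query of sensitivity one $\eta$-differentially private. Privacy parameters add under adaptive composition.
- Grouping the messages by speaker gives $\mathbf P\{\Pi=\pi\mid A,B\}=f_\pi(A)f'_\pi(B)$. Likewise, the law of Alice's private coins given $(\Pi,A)$ does not depend on $B$. By Jensen's inequality we may therefore take her output to be a function of $(\Pi,A)$.
- For any law of the inputs, $I(A;\Pi\mid B)+I(B;\Pi\mid A)\le k\log2$ [Braverman and Rao, 2011].

## B CONCENTRATION AND ESTIMATION INEQUALITIES

**Theorem 11.**

(a) *A sum of independent $[0,1]$ variables deviates from its mean $\mu$ by at least $x$ with probability at most $2\exp(-x^2/(2\mu+x))$.*

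(b) *A sum of $m$ independent uniform signs is at least $mx$ with probability at most $e^{-m\phi(x)}$, for $0\le x\le1$. A centered sum $S$ of $m$ draws from a population of signs, with or without replacement, satisfies $\mathbf E[e^{\lambda S}]\le e^{m\lambda^2/2}$.*

(c) *For $x\in\mathbb R^M$, $0<\gamma\le1/2$ and independent uniform splits $g_1,\dots,g_r$, the average of the $\langle g_i,x\rangle^2$ is within a factor $1\pm\gamma$ of $\langle x,x\rangle$ with probability at least $1-2e^{-r\gamma^2/8}$.*

(d) *Suppose that a smooth family of laws with common finite support, indexed by $z\in[-s,s]$, has Fisher information at most $J$. Under the prior density $s^{-1}\cos^2(\pi z/(2s))$, every estimator of $z$ has MSE at least $1/(J+\pi^2/s^2)$.*

(e) *If $f$ is a function of independent variables and $f_i$ does not depend on the $i$th, then $\operatorname{Var}(f)\le\sum_i\mathbf E[(f-f_i)^2]$.*

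*Proof.* For (a) and (e), the Bernstein and Efron–Stein inequalities, see Boucheron et al. [2013]. See Hoeffding [1963] for (b), Achlioptas [2003] for (c), and Gill and Levit [1995] for (d), the van Trees inequality. □

## C A STREAMING PROTOCOL

This protocol applies a periodic one-bit quantizer [Boufounos, 2012] to a count sketch [Charikar et al., 2002]. Let $b$ be a public bound on $|B|$, and let $\omega=\min\{\epsilon/2,\sqrt{k/b}\}$.

If $|B|<b$, Bob pads his set to size $b$ with an initial segment of a fixed list of dummies from outside $[M]$. The public coins give every element $x$ an independent uniform bucket $i(x)\in[k]$ and sign $g(x)$. Bob computes the sum $C_i$ of his signs in each bucket. He sends independent signs $\sigma_1,\dots,\sigma_k$ with means $\frac12\sin(\omega C_i)$. Alice outputs
$$T=\frac1c\sum_{x\in A}g(x)\sigma_{i(x)},\qquad c=\frac{\sin\omega}2\Big(1-\frac{1-\cos\omega}k\Big)^{b-1}.$$
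Each party needs one pass, $k$ counters, and one counter update per element.

**Theorem 12.** *For $\epsilon\le1$, this protocol is $\epsilon$-differentially private. If $|A|\le a$ and $|B|\le b$, it is unbiased and has variance at most $15\max\{4a/\epsilon^2,\ ab/k\}$.*

*Proof.* Adding an element causes at most two unit changes in the counters, and $y\mapsto\log(2\pm\sin y)$ is $1$-Lipschitz. So the privacy parameter is at most $2\omega\le\epsilon$.

If $x\notin B$, then $g(x)\sigma_{i(x)}$ has mean zero. If $x\in B$, its mean is $\frac12\sin\omega\,\mathbf E[\cos(\omega(C_{i(x)}-g(x)))]=c$. So $T$ is unbiased. Since $(1-\cos\omega)/k\le1/(2b)$, we have $c\ge\sin\omega/(2\sqrt e)$.

Given the buckets, $cT$ is a sum of $k$ independent terms whose second moments add to at most $a$. Its conditional mean is
$$f=\frac{\sin\omega}2\sum_it_i(\cos\omega)^{b_i-1},$$
where $t_i$ and $b_i$ count the common elements and Bob's elements in bucket $i$. Deleting an element $y$ of the padded set changes $f$ by at most $\frac\omega2(1_{y\in A}+\omega^2t'/2)$. Here $t'$ counts the other common elements in the bucket of $y$, so $\mathbf E[t'^2]\le t/k+t^2/k^2$. By Theorem 11(e), with $b\omega^2\le k$ and $t\le b$,
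$$\operatorname{Var}(f)\le\frac{\omega^2}4\Big(2t+\frac{b\omega^4}2\Big(\frac tk+\frac{t^2}{k^2}\Big)\Big)\le\omega^2t\le\frac a4.$$
Therefore $\operatorname{Var}(T)\le5ea/\sin^2\omega\le15a/\omega^2$, because $\omega\le1/2$. □
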